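# Churn Can Drive Subsample-Annealing to the Wrong Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsample annealing runs a collapsed Gibbs sampler on a growing subsample whose members are continually exchanged with the rest of the data. It is usually read as simulated annealing, with subsample size as inverse temperature. We ask which energy landscape it actually anneals. For a correctly specified two-component beta-binomial mixture with rare successes, we compute the effective barriers and find that the exchange, or *churn*, can reverse the order of the two wells. An explicit inequality decides which mode is selected. When the wrong mode is selected, slowing the schedule sends the failure probability to one, for all budgets up to $\exp(cN)$ on $N$ datapoints, although that mode has exponentially small posterior mass. Lowering the churn rate strengthens the reversing term. Removing churn altogether finds the right mode in $O(N)$ steps.

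## 1 Introduction

Obermeyer, Glidden and Jonas [1] introduced subsample annealing as a small change to the single-site Gibbs sampler. After one datapoint is forgotten, the sampler may assign a different one. It can therefore work on a changing subsample of size $n$ and let $n$ grow to $N$. They interpret $n/N$ as an inverse temperature. From a two-state model of classical annealing, they argue that the cost of finding the dominant mode should drop from $\exp(N)$ to $N\operatorname{poly}(1/\epsilon)$.

That argument assumes that a churning subsample sees a scaled copy of the posterior landscape. The exchange step is not a Gibbs step for the subsample posterior, so the assumption needs checking. Does the algorithm at least prefer the right mode when the model is true?

We show that it need not. The example is the two-urn model of [1], with three or more balls per datapoint so that the urns are identifiable. When red balls are rare, we determine the selected mode everywhere off one explicit critical surface. At the weight and prior used in [1], the algorithm fails whenever the less likely urn is between two and ten times as red as the other. Small-sample noise is not the cause, since the mode is chosen at a subsample size that tends to infinity with the budget.

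Section 2 describes the model and algorithm. Section 3 states the effective barriers and the selection theorem, and Section 4 evaluates the criterion in an example. All proofs are in the appendices.

## 2 Inference via Churning Subsamples

### 2.1 The Two-Urn Model

Urn $z\in\{1,2\}$ is chosen with known probability $w_z$, where $w_1=p\in(0,1)$, $w_2=1-p$ and $p\ne\frac12$. It yields $m\ge3$ balls, each red with unknown probability $\theta_z$. A datapoint is the number $x\in\{0,\dots,m\}$ of red balls. The $\theta_z$ have independent $\mathrm{Beta}(\alpha,\alpha)$ priors, with $\alpha>0$. Writing $f_t$ for the $\mathrm{Bin}(m,t)$ mass function, put
$$P_\theta(x)=\sum_z w_zf_{\theta_z}(x),\qquad r_\theta(z\mid x)=\frac{w_zf_{\theta_z}(x)}{P_\theta(x)}.$$

The true law is $P=P_{\theta^*}$, with the urns numbered so that $1>\theta_1^*>\theta_2^*>0$. A dataset is *$c$-typical* if each empirical frequency is within $c$ of $P_x=P(x)$. An i.i.d. sample is $c$-typical except with probability exponentially small in $N$.

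### 2.2 Gibbs Sampling in the Two-Urn Model

To *assign* a datapoint $x$ is to put it in urn $z$ with probability proportional to
$$w_z\int f_t(x)\,\mathrm{Beta}(dt;\ \alpha+\#\text{red in }z,\ \alpha+\#\text{blue in }z).$$
We summarize a labelled subsample by its *state* $\nu$, where $\nu_{xz}$ is the fraction of its points with value $x$ and label $z$. Put
$$\ell_z=\sum_x\nu_{xz},\qquad \theta_z(\nu)=\frac1{m\ell_z}\sum_x x\,\nu_{xz}.$$
A state is *upright* if $\theta_1(\nu)>\theta_2(\nu)$ and *inverted* if $\theta_1(\nu)<\theta_2(\nu)$.

### 2.3 Subsample Annealing with a Churn Rate

```
Algorithm  Subsample annealing with churn rate φ
1. Start with no datapoint assigned.
2. for n in [1, ..., N]:
3.     Assign a uniformly chosen unassigned datapoint.
4.     repeat K times:
5.         Unassign a uniformly chosen assigned datapoint.
6.         With probability φ, assign a uniformly chosen
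           unassigned datapoint; otherwise reassign the same one.
```

Line 3 is a *growth step* and lines 5–6 are an *update*. A run makes $N(K+1)$ assignments. The case $\phi=1$ is exactly the Anneal Subsample strategy of [1]. The case $\phi=0$ grows the subsample without churn.

## 3 Convergence Analysis

### 3.1 Algorithm Interpretation

Let $\mu=\sum_z w_z\theta_z^*$ be the overall red rate. The parameters with this red rate form a ridge $\theta_z=\mu a_z(s)$, where
$$a_1=1+s\sqrt{w_2/w_1},\qquad a_2=1-s\sqrt{w_1/w_2},\qquad s\in S=\big[-\sqrt{w_1/w_2},\sqrt{w_2/w_1}\big].$$
With $\kappa=(1-2p)/\sqrt{p(1-p)}$, we have
$$M:=\sum_z w_za_z^2=1+s^2,\qquad \sum_z w_za_z^3=1+3s^2+\kappa s^3,\qquad \Pi:=a_1a_2=1+\kappa s-s^2.$$
The truth is at some $s=\sigma>0$. We assume that its mirror image $-\sigma$ is also interior to $S$, that is,
$$\sigma^2<\min(w_1/w_2,\ w_2/w_1).\tag{1}$$
We fix $m,p,\sigma,\phi,\alpha$ and take $\mu$ small.

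The energy per datapoint is $U(\theta)=\mathrm{KL}(P\,\|\,P_\theta)$. On the ridge, $\bar U(s)=U(\mu a(s))$ satisfies
$$\bar U'(s)=-m(m-1)\mu^2s\,g(s)+O(\mu^3),\qquad g(s)=\frac{\sigma^2-s^2}{1+s^2}.\tag{2}$$
This is a double well with minima near $\pm\sigma$ and a barrier of order $\mu^2$. The third moment separates the wells. We have $\bar U(\sigma)=0$ and
$$\bar U(-\sigma)=\gamma\mu^3+O(\mu^4),\qquad \gamma=\binom m3\Big(M_+\log\frac{M_+}{M_-}-M_++M_-\Big)>0,\tag{3}$$
where $M_\pm=1+3\sigma^2\pm\kappa\sigma^3$. Both expansions are derived in Appendix A.

Informally, reassigning a datapoint randomizes its label, while exchanging it also randomizes its value. The extra noise heats the ridge by the relative amount
$$\frac{2(m-1)\mu(1+\sigma^2)}{\phi}\cdot\frac{s^2\,\Pi(s)}{M(s)^2}.$$
The factor $1/\phi$ appears because chance features of the subsample last longer when exchanges are rare. Since $\Pi$ is not even, one well is heated more than the other. A relative change of order $\mu$ in a barrier of order $\mu^2$ competes with the energy gap (3).

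### 3.2 Effective Barriers

For $\phi\in(0,1]$ define
$$\delta_\pm=\bar U(0)-\bar U(\pm\sigma)-\frac{m(m-1)^2\mu^3}{2\phi}\int_0^\sigma(2s\pm3\kappa s^2-4s^3)\,g(s)^2\,ds.$$
By (3),
$$\delta_+-\delta_-=\Big(\gamma-\frac\chi\phi\Big)\mu^3+O(\mu^4),\qquad \chi=3m(m-1)^2\kappa\int_0^\sigma s^2g(s)^2\,ds.\tag{4}$$
Up to $o(\mu^3)$, these are the barriers that the churning chain experiences.

**Lemma 1.** *Assume (1), let $\phi\in(0,1]$, let $\mu$ be sufficiently small, and put $\varepsilon=\mu^{13/4}$. There are constants $c,L>0$ and sets of states $\mathcal C_\pm\subset\mathcal W_\pm$, with $\mathcal W_+$ upright and $\mathcal W_-$ inverted, such that the following hold for $c$-typical data and updates at any fixed size $L\le n\le cN$.*

*(a) From $\mathcal C_\pm$, the chain leaves $\mathcal W_\pm$ within $t$ updates with probability at most $Lt\,e^{-n(\delta_\pm-2\varepsilon)}$.*

*(b) From every state, it enters $\mathcal C_\mp$ within $Ln$ updates with probability at least $e^{-n(\delta_\pm+2\varepsilon)}$.*

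(See Appendix A for proof.)

### 3.3 Exponential Global Slowdown

**Theorem 2.** *Assume (1), $\phi\in(0,1]$ and $\chi\ne\phi\gamma$. For every sufficiently small $\mu$ there are $c,C>0$ such that the following hold for all $N\ge C$, all $c$-typical datasets, and all $1\le K\le e^{cN}$.*

*(a) If $\chi<\phi\gamma$, the output is upright with probability at least $1-CK^{-c}$.*

*(b) If $\chi>\phi\gamma$, the output is inverted with probability at least $\max\{c,\ 1-CK^{-c}\}$.*

**Theorem 3.** *For every $\theta^*$ as in Section 2.1 there are $c,C>0$ such that the following hold for all $N\ge C$ and all $c$-typical datasets.*

*(a) The upright states have posterior probability at least $1-e^{-cN}$.*

*(b) If $\phi=0$ and $1\le K\le e^{cN}$, the output is upright with probability at least $1-CK^{-c}$.*

(See Appendix B for proofs.)

Thus in case (b) of Theorem 2, no budget $K\le e^{cN}$ brings the total variation error below a fixed positive constant. A budget $K=e^{CN}$ does, because the updates at size $N$ are ordinary Gibbs steps. The cost of subsample annealing is therefore $\exp(\Theta(N))$.

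The long-schedule and large-data limits also fail to commute. The error tends to $0$ if $K\to\infty$ first, and to $1$ if $N\to\infty$ first. Without churn, $N\operatorname{poly}(1/\epsilon)$ steps find the right mode with probability $1-\epsilon$ for large $N$, as the two-state model of [1] predicts.

## 4 A Worked Example

**Corollary 4.** *If (1) holds and $0<\frac{35}{24}\kappa\le\sigma$, then $\chi>\gamma$ for every $m\ge3$. In particular, let $p=0.45$ and fix the ratio $\theta_1^*/\theta_2^*\in[2,10]$. Then Theorem 2(b) applies for every $m\ge3$, $\alpha>0$ and $\phi\in(0,1]$.*

(See Appendix C for proof.)

This includes the settings $p=0.45$, $\alpha=\frac12$, $\phi=1$ of [1]. In general $\chi$ has the sign of $1-2p$. If the redder urn is the more likely one, churn favors the true mode. If it is the less likely one, Theorem 2(b) applies to every churn rate $0<\phi<\chi/\gamma$. How small $\mu$ must be depends on $\phi$.

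## 5 Related Work

Other subsampling schemes are known to distort their targets. Li and Wong [12] derive, under a normal approximation, a state-dependent variance term in the invariant law of minibatch Metropolis–Hastings, and suppress it by raising the temperature. Zhao and Tang [18] study when such chains approximate a tempered posterior. Johndrow, Pillai and Smith [9] prove limits on the gains from subsampling. Plummer [13] shows that refreshing conditioning variables between MCMC steps need not preserve the intended conditional law.

The closest result in mechanism is that of Azizian et al. [2]. They show that constant-step SGD concentrates on the minimizers of a noise-dependent energy, which may differ from those of the objective. The idea that uneven heating can reorder wells goes back to Landauer [10]. Ferrari, Frigessi and Schonmann [5] give examples in which partially parallel Gibbs annealing misses the ground states. In our setting the noise is fixed by a correctly specified conjugate model, every label is drawn from its exact conditional, and the schedule ends with exact Gibbs sampling. We know of no earlier mode-selection criterion or wrong-mode theorem for subsample annealing.

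The churn-free algorithm is a form of sequential buildup [15] or sequential MCMC [17]. Van de Meent, Paige and Wood [14] temper by subsampling with Metropolis corrections. Xu, Hsu and Maleki [16] study the mirror mode of known-weight Gaussian mixtures as a trap for EM. Our proofs use metastability ideas from Freidlin and Wentzell [6], perturbed test functions as in Feng and Kurtz [4], and exponential drift bounds in the style of Hajek [7].

## 6 Discussion

Growing a subsample and churning it have different effects. In this model growth alone finds the dominant mode. Churn adds a term to the landscape that can outweigh the evidence in the data. Independent long runs then agree on the wrong answer, so comparing runs does not reveal the failure.

Theorem 2 is asymptotic. We give no numerical threshold for $\mu$, the exponent $c$ is small when $\mu$ is, and we report no experiments. The example also relies on known unequal weights. Whether churn can reorder the feature partitions of a Cross-Categorization model remains open.

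## A Proofs of effective barriers

Unless stated otherwise, $O$, $o$ and $\gtrsim$ refer to $\mu\to0$ and are uniform in the state. The constants $c,C,L$ may depend on $\mu$ and may change from line to line.

### A.1 Slow and fast coordinates

For a state $\nu$, write $\theta=\theta(\nu)$, $\bar\theta=\sum_z w_z\theta_z$ and $\nu_x=\nu_{x1}+\nu_{x2}$. The slow coordinate is $s=\sqrt{w_1w_2}\,(\theta_1-\theta_2)/\bar\theta\in S$, so that $\theta_z=\bar\theta a_z(s)$. Put
$$y_z=w_za_z,\qquad h_1=a_1'a_2,\qquad h_2=a_1a_2',\qquad \hat r_{xz}=\frac{w_za_z^x}{w_1a_1^x+w_2a_2^x}.$$
Direct calculation gives $y_zh_z=\Pi w_za_z'$, $\ a_z-M=sh_z$, and
$$\sum y_zh_z=0,\quad \sum y_zh_za_z=s\Pi,\quad \sum y_zh_z^2=\Pi,\quad \sum y_zh_z^2a_z=\Pi^2.\tag{5}$$
The gradient $\psi=\nabla s$ satisfies $\nu\cdot\psi=0$ and has entries
$$\psi_{xz}=\frac{w_zh_z\,(x-m\theta_z)}{m\bar\theta\ell_z}.$$
Let $\hat\psi_x(s)=\frac{x}{m\mu}\sum_z\hat r_{xz}h_z$. By (5), $\hat\psi_0=\hat\psi_1=0$ and $\hat\psi_2=2s\Pi/(m\mu M)$.

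The fast coordinates are $u=\ell_1-w_1$, $\ v_x=\nu_x-P_x$ and $j_x=\nu_{x1}-\hat r_{x1}\nu_x$. We measure them by
$$d^2=u^2+\frac{v_1^2}{\mu}+\sum_{x\ge2}\frac{v_x^2+j_x^2}{\mu^2}.$$
Let $\Omega$ be the set of states with $\ell_1,\ell_2,\bar\theta>0$ and $d\le\mu^{2/3}$. For small $\mu$ it is compact, and all $P_\theta(x)$ are positive on it.

The *limiting update* removes $(x,z)\sim\nu$ and adds $(x',z')$. With probability $\phi$ it draws $x'\sim P$, and otherwise it sets $x'=x$. It then draws $z'\sim r_\theta(\cdot\mid x')$. Put
$$q_{xz}=P_x\,r_\theta(z\mid x),\qquad q'_{xz}=(P_x+(1-\phi)v_x)\,r_\theta(z\mid x),$$
so that the added pair has law $q'$. For a $C^1$ function $V$ of the state, define
$$DV=\partial_{x'z'}V-\partial_{xz}V,\qquad \mathcal HV=\mathbb E\,e^{DV}-1.$$
For fixed $\mu$, the actual assignment probabilities on $\Omega$ are within $C/n$ of $r_\theta$. So an actual update $\nu\to\nu^+$ satisfies
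$$\mathbb E\,e^{n(V(\nu^+)-V(\nu))}\to1+\mathcal HV(\nu)\tag{6}$$
uniformly on $\Omega$, as $1/n$, $n/N$ and the typicality tolerance tend to zero.

Finally, define
$$\tau=(m-1)\Big[\frac{g\,(3\Pi-M)}2-\Big(\frac1\phi-1\Big)\Pi sg'\Big],\qquad A=\frac{\Pi}{m\mu}(1-\mu\Pi+\mu\tau),\qquad F(s)=\int_0^s\bar U'\,(1-\mu\tau).$$

**Lemma 5.** *Let $W\in C^2(S)$ satisfy $W',W''=O(\mu^2)$. Put*
$$\Lambda=\Big(\frac1\phi-1\Big)W'(s)\sum_x\hat\psi_x(s)v_x,\qquad V^\pm=W(s)+\Lambda\pm\sqrt\mu\,d^2.$$
*Then on $\Omega$ we have $|\Lambda|\le\frac12\sqrt\mu\,d^2+O(\mu^{7/2})$ and*
$$\pm\big[\mathcal HV^\pm-AW'(W'-F')\big]\le-\phi\sqrt\mu\,d^2+O(\mu^{9/2}).$$

*Proof.* The first claim follows from $\Lambda=O(\mu^2d)$. Call a term *negligible* if it is $O(\mu^{9/2}+\mu^{5/2}d+\mu^{2/3}d^2)$. By the AM–GM inequality, such a term is at most $\phi\sqrt\mu\,d^2+O(\mu^{9/2})$ in absolute value.

**Step 1: the drift.** On $\Omega$ we have $u=O(d)$, $\ v_0,v_1=O(\sqrt\mu d)$, and $v_x,j_x=O(\mu d)$ for $x\ge2$. Hence $\bar\theta=\mu+O(\sqrt\mu d)$ and $r_\theta(z\mid x)=\hat r_{xz}+O(\mu)$.

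Let $\rho=P/P_\theta$ and
$$G_z=(1-\theta_z)\,\mathbb E[\rho(B+1)-\rho(B)],\qquad B\sim\mathrm{Bin}(m-1,\theta_z).$$
Binomial summation by parts gives
$$q\cdot\psi=\sum_z\frac{w_z}{\ell_z}\,y_zh_zG_z,\qquad \partial_{\theta_z}U=-\frac{mw_zG_z}{1-\theta_z}.\tag{7}$$
Put $\xi=\bar\theta/\mu$. The function $P_\theta(x)/\mu^x$ is a polynomial in $(\mu,\xi,s)$, positive near $\{0\}\times\{1\}\times S$. So $G_z$ and $U$ are analytic there, and
$$G_z=\xi^{-1}-1+\mu\tilde G_z(\mu,\xi,s)\tag{8}$$
with $\tilde G_z$ analytic. At $\xi=1$,
$$\rho(0)=1+O(\mu^2),\qquad \rho(1)=1-(m-1)\mu gM+O(\mu^2),\qquad \rho(2)=1+g+O(\mu).$$
It follows that, at $\xi=1$,
$$G_z=(m-1)\mu g\,(a_z-M)+O(\mu^2).\tag{9}$$
Since $\sum w_za_z'=0$ and $\sum w_za_z'a_z=s$, equations (7) and (9) prove (2). By analyticity, $\bar U''=O(\mu^2)$ as well.

Let $b(s)=\sum y_zh_zG_z$, evaluated at $\xi=1$. Then $b=(m-1)\mu\Pi sg+O(\mu^2)$. By (5), (7) and (9),
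$$\Pi\bar U'=-m\mu\sum_z y_zh_zG_z(1+\mu a_z)+O(\mu^4)=-m\mu(1+\mu\Pi)\,b+O(\mu^4).$$
Thus $b=-AF'+O(\mu^3)$. Substituting (8) in (7) and using $\sum y_zh_z=0$, we get on $\Omega$
$$q\cdot\psi=-AF'+O(\mu^3+\sqrt\mu d+d^2/\sqrt\mu).\tag{10}$$

**Step 2: masses.** On $\Omega$,
$$\begin{aligned}
\nu_{0z},\ q'_{0z}&=w_z+O(\mu+d),\\
\nu_{1z}&=m\mu y_z[1-(m-1)\mu(1+g)a_z]+O(\mu^3+\sqrt\mu d),\\
q'_{1z}&=m\mu y_z[1-(m-1)\mu(a_z+gM)]+O(\mu^3+\sqrt\mu d),\\
\nu_{2z},\ q'_{2z}&=\tbinom m2\mu^2(1+g)y_za_z+O(\mu^3+\mu d),\\
\nu_{xz},\ q'_{xz}&=O(\mu^3+\mu d)\qquad(x\ge3).
\end{aligned}\tag{11}$$
The second line follows from $\sum_xx\nu_{xz}=m\ell_z\theta_z$ and the last two lines. The third follows from $q_{1z}=w_zf_{\theta_z}(1)\rho(1)$. The estimates for $q'$ also hold for $q$. Moreover,
$$\psi_{0z}=-a_zh_z+O(d),\qquad \psi_{xz}=\frac{h_z(x-m\mu a_z)}{m\mu}+O(\mu^{-3/2}d)\quad(x\ge1).\tag{12}$$

Let $\bar\psi_x=\sum_zr_\theta(z\mid x)\psi_{xz}$. Using (5) and the sharper form $\psi_{1z}=h_z(1+O(\mu+d))/(m\bar\theta)$, we get
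$$\bar\psi_0=O(\mu+d),\qquad \bar\psi_1=O(1+d/\mu),\qquad \bar\psi_x-\hat\psi_x=O(1+\mu^{-3/2}d)\quad(x\ge2).\tag{13}$$
Consequently, for every $x$,
$$\sum_zq_{xz}\psi_{xz},\quad\sum_zq'_{xz}\psi_{xz},\quad\sum_z\nu_{xz}\psi_{xz}\ =\ O(\mu+d).\tag{14}$$
For the last sum at $x=1$, use $\nu\cdot\psi=0$ and the bound at the other values of $x$.

**Step 3: splitting the increment.** Put $\tilde\psi_{xz}=\psi_{xz}+(1/\phi-1)\hat\psi_x$. Write $DV^\pm=X+Y$, where
$$X=W'(\tilde\psi_{x'z'}-\tilde\psi_{xz}),\qquad Y=\pm\sqrt\mu\,D(d^2)+(\partial_s\Lambda)\,Ds.$$
Here $\partial_s\Lambda=O(\mu^2d)$. Note that $Dj_x$ includes the term $-\hat r_{x1}'\nu_xDs$. We have the following bounds.

| $\max(x,x')$ | probability | $X$ | $Y$ |
|---|---|---|---|
| $0$ | $\le1$ | $O(\mu^2)$ | $O(\sqrt\mu d)$ |
| $1$ | $O(\mu)$ | $O(\mu)$ | $\pm2v_1Dv_1/\sqrt\mu+O(\sqrt\mu d+d^2/\sqrt\mu)=O(d)$ |
| $\ge2$ | $O(\mu^2+\mu d)$ | $O(\mu)$ | $O(d/\sqrt\mu)$ |

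Both variables tend to zero uniformly, so
$$\mathcal HV^\pm=\mathbb E\big[X+\tfrac12X^2+Y+\tfrac16X^3+XY+O(X^4+Y^2)\big].$$
By the table, $\mathbb EX^4$ and $\mathbb EY^2$ are negligible. So is every part of $\mathbb EXY$ other than the term with $Dv_1$ in the middle row. That term is nonzero only for an exchange with $\{x,x'\}=\{0,1\}$. By (14) it contributes $O(\mu^2d(\mu+d))$, which is also negligible.

For $\mathbb EX^3$, the first and last rows are negligible by size. In the middle row, swapping the removed and added pairs changes the sign of $X$. By (11), the swap changes the probability by $O(\mu^2+\sqrt\mu d)$. So $\mathbb EX^3$ is negligible.

**Step 4: the mean of $Y$.** We have $\mathbb EDv_x=-\phi v_x$, and $\mathbb EDs=O(\mu+d)$ by (14). Since $\sum_xP_\theta(x)r_\theta(1\mid x)=w_1$,
$$\mathbb EDu=-u+\sum_x\big(P_x+(1-\phi)v_x-P_\theta(x)\big)r_\theta(1\mid x)=-u+O(\mu^2+\sqrt\mu d).$$
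For $x\ge2$,
$$\mathbb EDj_x=-j_x+(q'_{x1}+q'_{x2})\big(r_\theta(1\mid x)-\hat r_{x1}\big)-\hat r'_{x1}\nu_x\,\mathbb EDs=-j_x+O(\mu(\mu+d)^2).$$
Hence $\pm\mathbb EY\le-2\phi\sqrt\mu\,d^2$, up to a negligible term.

**Step 5: two moments of $X$.** We have
$$\mathbb EX=W'\Big[q\cdot\psi+(1-\phi)\sum_xv_x(\bar\psi_x-\hat\psi_x)\Big].$$
By (10) and (13), this equals $-AW'F'$ up to a negligible term.

Next, $\frac12\mathbb EX^2=W'^2Q$, where
$$Q=\tfrac12\sum_{x,z}(\nu_{xz}+q'_{xz})\tilde\psi_{xz}^2-\phi(\nu\cdot\tilde\psi)(q\cdot\tilde\psi)-(1-\phi)\sum_x\Big(\sum_z\nu_{xz}\tilde\psi_{xz}\Big)\Big(\sum_zr_\theta(z\mid x)\tilde\psi_{xz}\Big).$$
We compute $Q$ modulo $O(\mu+\mu^{-3/2}d)$, which is negligible after multiplication by $W'^2$. By (11)–(14), we may discard the middle term, all terms with $x\ge3$, and the terms $x=0,1$ of the last sum. By (5), what remains is
$$\begin{aligned}
x=0:&\quad \Pi^2,\\
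x=1:&\quad \frac{\Pi}{m\mu}-\frac\Pi m\Big[(3m-1)\Pi+\frac{(m-1)g(\Pi+M)}2\Big],\\
x=2:&\quad \frac{2(m-1)}m(1+g)\Pi^2+\Big(\frac1{\phi^2}-1-\frac{1-\phi}{\phi^2}\Big)P_2\hat\psi_2^2.
\end{aligned}$$
Since $g'=-2s(1+g)/M$, we have $P_2\hat\psi_2^2=-\frac{m-1}m\Pi^2sg'+O(\mu)$. The three lines therefore sum to $A+O(\mu)$. Steps 3–5 together prove the lemma. ∎

### A.2 Proof of Lemma 1

Since $(\Pi s^2)'=2s+3\kappa s^2-4s^3=s(3\Pi-M)$, we have
$$\frac{sg\tau}{m-1}=\frac12(\Pi s^2g^2)'-\frac1\phi\Pi s^2gg'.$$
Together with (2), $g(\pm\sigma)=0$ and an integration by parts, this gives
$$F(\pm\sigma)=-\delta_\pm+O(\mu^4).$$
Also $F'=-m(m-1)\mu^2sg+O(\mu^3)$ and $F''=O(\mu^2)$. The only zeros of $sg$ are the simple zeros $0,\pm\sigma$. So with $\eta=\mu^{8/3}$,
$$\int_S\min(\eta,\eta^2/|F'|)\,ds=O\big(\mu^{10/3}\log(1/\mu)\big)=o(\varepsilon).\tag{15}$$
We construct $\mathcal C_-$ and $\mathcal W_-$, and prove both claims about them. The argument for $\mathcal C_+$ and $\mathcal W_+$ is the same with the direction of $s$ reversed.

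**Part (a).** Let $W$ vanish at the left end of $S$, with
$$W'=\frac{(F')_+^3}{F'^2+\eta^2}.$$
Then $W$ is nondecreasing, and (15) gives $W(-\sigma)=o(\varepsilon)$ and $W(0)=\delta_-+o(\varepsilon)$. Let $V$ be the corresponding function $V^+$, which is $C^2$. Put $H=\delta_--\varepsilon$ and
$$\mathcal C_-=\{\nu\in\Omega:V\le\varepsilon\},\qquad\mathcal W_-=\{\nu\in\Omega:V\le H\}.$$
We have $V\ge W+\frac12\sqrt\mu d^2-o(\varepsilon)$. So on $\mathcal W_-$ we have $s<0$ and $d=O(\mu^{3/4})$. In particular, for large $n$ a single step from $\mathcal W_-$ cannot leave $\Omega$.

We claim that
$$\mathcal HV<0\quad\text{on }\{\varepsilon\le V\le H\}.\tag{16}$$
Everywhere $W'(W'-F')\le0$, so Lemma 5 gives the claim if $\sqrt\mu d^2\ge\varepsilon/3$. Otherwise $\varepsilon/3\le W(s)\le\delta_--\varepsilon/2$. Then $s\in(-\sigma,0)$, at distance $\gtrsim\sqrt\varepsilon/\mu=\mu^{5/8}$ from both ends. Hence $F'\gtrsim\mu^{21/8}$, so $F'\ge\eta$ and $W'(W'-F')\le-\eta^2/4$. Here $A\eta^2\gtrsim\mu^{13/3}$, which dominates the error $O(\mu^{9/2})$. This proves (16).

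Start in $\mathcal C_-$ and let $T$ be the exit time from $\mathcal W_-$. Put $Z_t=\mathbb E[e^{n(V(\nu_t)-H)};\,T\ge t]$. By (6), (16) and compactness,
$$Z_{t+1}\le(1-c)Z_t+Ce^{-n(H-\varepsilon)},\tag{17}$$
where the last term accounts for steps from $\mathcal C_-$. Thus $\mathbb P(T=t)\le Z_t\le Ce^{-n(H-\varepsilon)}$, which proves (a).

**Part (b), reaching the ridge.** Fix $\sigma<\sigma'<\sigma''$ with $\pm\sigma''$ interior to $S$. Let
$$\mathcal O=\{|s|<\sigma',\ d<\mu^{3/2}\}.$$
We first show that every solution of $\dot\nu=q'-\nu$ with positive initial coordinates enters $\mathcal O$. Its coordinates stay positive, and $v(t)=e^{-\phi t}v(0)$.

Suppose that $t$ is large and $\theta_z\ge1-\frac1{2m}$. Then $q'_{m-1,z}\gtrsim\mu^{m-1}(1-\theta_z)$, because $r_\theta(z\mid x)\ge w_zf_{\theta_z}(x)$. Therefore
$$-m\ell_z\dot\theta_z=\sum_xq'_{xz}(m\theta_z-x)\ge\tfrac12q'_{m-1,z}-O(\mu^m)(1-\theta_z)\gtrsim\mu^{m-1}(1-\theta_z).$$
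So eventually both $\theta_z\le1-\frac1{2m}$. From then on $q'_{0z}\gtrsim1$, so eventually $\ell_z\gtrsim1$ and $\theta_z=O(\mu)$. This gives $\dot u=-u+O(\mu)$, so eventually $d=O(\mu)$. Lemma 5 with $W=0$, together with $\mathbb EDV^+\le\mathcal HV^+$, now gives $\frac{d}{dt}d^2\le-\phi d^2+O(\mu^4)$. Eventually, then, $d=O(\mu^2)$.

Finally, apply the first identity of (7) with $P+(1-\phi)v$ in place of $P$, and use $v\to0$. By (8), (9) and $y_zh_z=\Pi w_za_z'$, at all large times
$$\dot s=\Pi\,[(m-1)\mu sg+O(\mu^2)].$$
This points inward when $|s|\ge\sigma'$, so the solution enters $\mathcal O$.

Now start the chain anywhere, and let $\zeta>0$ be small. Force $\lceil\zeta n\rceil$ rounds of exchanges. Each round adds one point of each type $(x,z)$, and only points present at the start are removed. In round $i$ each urn holds at least $i-1$ balls of each color, so each forced update has probability at least $c(i/n)^m$. The whole sequence has probability at least $e^{-Cn\zeta\log(1/\zeta)}$, which exceeds $e^{-n\varepsilon/2}$ for small $\zeta$. Afterwards all coordinates are at least $\zeta$.

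By compactness, solutions from such states enter $\mathcal O$ with a uniform margin within a uniform time. Doob's and Gronwall's inequalities show that the chain tracks the solution over that time, once $1/n$, $n/N$ and the typicality tolerance are small. So the chain enters $\mathcal O$ within $Ln$ updates with probability at least $\frac12e^{-n\varepsilon/2}$.

**Part (b), crossing the barrier.** Let $\omega$ be a smooth cutoff that equals $0$ for $s\le-\sigma-\mu^{2/3}$ and $1$ for $s\ge-\sigma$, with $\omega'=O(\mu^{-2/3})$. Define
$$\widehat W(-\sigma)=0,\qquad \widehat W'=-\tfrac12\,\omega\,\big(\sqrt{F'^2+4\eta^2}-F'\big).$$
Where $\omega$ varies, $F'$ and $\widehat W'$ are $O(\eta)$. Hence $\widehat W''=O(\mu^2)$ and Lemma 5 applies. Let $\widehat V$ be the corresponding function $V^-$.

For $s\ge-\sigma$ we have $\widehat W'(\widehat W'-F')=\eta^2$ and $-\widehat W'\gtrsim\mu^{10/3}$. Using (15), we find that $\widehat V\le o(\varepsilon)$ on $\Omega$, while on $\mathcal O$
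$$\widehat V\ge\widehat W(\sigma')-O(\mu^{7/2})\ge-\delta_+-o(\varepsilon),\qquad \widehat V-\widehat W(\sigma'')\gtrsim\mu^{10/3}.\tag{18}$$

Let $\mathcal D=\{\nu\in\Omega\setminus\mathcal C_-:\widehat V\ge\widehat W(\sigma'')\}$. On $\mathcal D$ we have $d=O(\mu^{3/4})$ and $s\le\sigma''+o(1)$. Lemma 5 gives $\mathcal H\widehat V\gtrsim\mu^{13/3}$ on $\mathcal D$, in two cases:

- If $s\ge-\sigma$, then $A\gtrsim1/\mu$, and the term $A\eta^2$ dominates the error.
- If $s<-\sigma$, then $V>\varepsilon$ forces $\sqrt\mu d^2\ge\varepsilon/2$. This dominates both the error and $A\widehat W'(\widehat W'-F')=O(\mu^{13/3})$.

By (6), $e^{n\widehat V(\nu_t)-ct}$ is a submartingale until the chain leaves $\mathcal D$. For $\nu_0\in\mathcal O\setminus\mathcal C_-$, optional stopping gives
$$e^{n\widehat V(\nu_0)}\le e^{n\max\widehat V}\big[\mathbb P(\text{enter }\mathcal C_-\text{ by time }t)+e^{-ct}\big]+e^{n\widehat W(\sigma'')}.$$
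Take $t=\lceil Ln\rceil$ with $L$ large. By (18), the probability is at least $e^{-n(\delta_++\varepsilon)}$ for large $n$. Multiplying by the probability of reaching $\mathcal O$ proves (b). ∎

## B Proofs of mode selection

When $n$ is comparable to $N$, the unassigned points need not have frequencies near $P$. The next lemma does not depend on how the added datapoint is chosen. Write $|v|=\max_x|v_x|$.

**Lemma 6.** *Let $\phi\in[0,1]$. Let $\Phi$ be $C^2$ on a relatively open set of states where all $\ell_z$ and $P_\theta(x)$ are positive. Let $0<10H_0\le H$. Suppose that $\{\Phi\le H\}$ is compact, and that $\nabla\Phi\cdot(q-\nu)<0$ wherever $H_0\le\Phi\le H$ and $v=0$.*

*For every small $\iota>0$ there are $c,L>0$ with the following property. Start at a size $n\ge L$ with $\Phi\le H/2$, and count only outcomes on which $|v|\le\iota$ throughout.*

*(a) The probability that $\Phi$ exceeds $H$ during the rest of the run is at most $L(K+1)e^{-cn}$.*

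*(b) Over $\lceil Ln\rceil$ updates at size $n$, the probability that $\Phi$ exceeds $H$ or ends above $4H_0$ is at most $Le^{-cn}$.*

*Proof.* Put $\Phi_x=\sum_zr_\theta(z\mid x)\partial_{xz}\Phi$ and $\tilde\Phi=\Phi-\sum_xv_x\Phi_x$. Then $|\tilde\Phi-\Phi|\le C_0\iota$ for a constant $C_0$. Up to an error at most $C\iota$,
$$D\tilde\Phi=(\partial_{x'z'}\Phi-\Phi_{x'})+(\Phi_x-\partial_{xz}\Phi).$$
Whatever $x'$ is, the first bracket has mean zero under $r_\theta(\cdot\mid x')$. The second has mean $\nabla\Phi\cdot(q-\nu)$, up to $C\iota$.

Let $n_t$ be the current size, and put $R_t=n_t(\tilde\Phi(\nu_t)-H+C_0\iota)$. An update changes $R_t$ by $D\tilde\Phi$, up to an error that vanishes as $n\to\infty$. A growth step changes it by $\partial_{x'z'}\tilde\Phi-\nu\cdot\nabla\tilde\Phi$, whose mean obeys the same estimate, plus a bounded term that is at most $2C_0\iota$, plus a vanishing error.

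So for small $\iota$ and large $n$, the increments of $R_t$ are bounded, and their mean is at most $-c$ when $H_0\le\Phi\le H$. Take $2C_0\iota\le H_0$ and $\lambda>0$ small. Let $Z_t$ be the expectation of $e^{\lambda R_t}$ on the event that $\Phi\le H$ before time $t$ and $|v|\le\iota$ through time $t$. Then
$$Z_{t+1}\le(1-c)Z_t+Ce^{-\lambda n_t(H-2H_0)},\qquad Z_0\le e^{-\lambda n(H/2-H_0)}.$$
Since $\Phi>H$ implies $R_t>0$, summing over $t$ proves (a). Since $\Phi>4H_0$ implies $R_t>-n(H-4H_0)$ at size $n$, Markov's inequality proves (b). ∎

The choice of indices never depends on the data or the labels. By symmetry, the subsample at each time is a uniformly random subset of its size. Hoeffding's inequality for sampling without replacement [8] says that, at size $n$, each subsample frequency differs from its dataset frequency by more than $\iota/2$ with probability at most $2e^{-n\iota^2/2}$.

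Let $\mathcal B_n$ be the event that $|v|>\iota$ at some time when the size is at least $n$. For $(\iota/2)$-typical data,
$$\mathbb P(\mathcal B_n)\le C(K+1)e^{-cn}.\tag{19}$$
When $\phi=0$, updates do not change the subsample, so the factor $K+1$ can be dropped.

**Proof of Theorem 2.** We prove (b). The proof of (a) exchanges the signs. By (4), $\delta_--\delta_+>8\varepsilon$ for small $\mu$. Let $V$ and $H$ be as in Section A.2. At $v=0$ we have $\nabla V\cdot(q-\nu)=\mathbb EDV\le\mathcal HV$. So by (16), Lemma 6 applies with $\Phi=V$ and $H_0=\varepsilon$.

First let $K$ be large. Put
$$n_1=\Big\lfloor\frac{2\log K}{\delta_++\delta_-}\Big\rfloor,\qquad n_2=\lceil L'\log K\rceil>n_1.$$
Choose $L'$ so that, at size $n_2$, the bounds in Lemma 6(a) and (19) are at most $C/K$. Choose the constant in $K\le e^{cN}$ small enough that Lemma 1 applies up to size $n_2$.

*Entering the well.* Split the $K$ updates at size $n_1$ into blocks of length $\lceil Ln_1\rceil$. By Lemma 1(b), the chain fails to visit $\mathcal C_-$ with probability at most
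$$\exp\big(-\lfloor K/\lceil Ln_1\rceil\rfloor\,e^{-n_1(\delta_++2\varepsilon)}\big)\le\exp(-K^c).$$

*Staying until size $n_2$.* From that visit on, define $Z_t$ as in (17), with $n_t$ in place of $n$. A growth step multiplies $Z_t$ by at most a constant, and it is followed by $K$ steps that obey (17). For large $K$, induction gives $Z_t\le Ce^{-n_t(H-\varepsilon)}$. So the probability of leaving $\mathcal W_-$ by the end of size $n_2$, or of having $V>H/2$ at that time, is at most
$$CKe^{-n_1(\delta_--2\varepsilon)}+Ce^{-n_2(H/2-\varepsilon)}\le CK^{-c}.$$

*Staying to the end.* By Lemma 6(a) and (19), the chain then remains in $\mathcal W_-$ except with probability $C/K$. This proves the bound $1-CK^{-c}$.

It remains to give a positive lower bound when $K$ is bounded. Fix a size $n$ so large that (19) is at most $1/8$ and the bound in Lemma 6(a) is at most $1/4$. Condition on the history of indices through size $n$. By Markov's inequality, with probability at least $1/2$ the conditional probability of $\mathcal B_n$ is at most $1/4$. For such a history, $|v|\le\iota$ at the end of size $n$.

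There is a state with $s=-\sigma$ and $d=0$. To construct it, set $\nu_{xz}=P_x\hat r_{xz}(-\sigma)$ for $x\ge2$. Then choose $\nu_{1z}$ and $\nu_{0z}$ so that $\ell_z=w_z$ and $\theta_z=\mu a_z(-\sigma)$. Its coordinates are positive and $V=o(\varepsilon)$ there. So for small $\iota$ and large $n$, the current subsample has a labelling with $V\le H/2$.

Each assignment up to size $n$ picks either urn with probability bounded below. That labelling therefore occurs with conditional probability bounded below, uniformly in $N$. From it, the chain stays in $\mathcal W_-$ with probability at least $1/2$. ∎

**Proof of Theorem 3.** Let $\nu^*_{xz}=w_zf_{\theta_z^*}(x)$. We first construct a Lyapunov function near $\nu^*$.

The population EM map $\theta\mapsto\theta(q)$ has Jacobian $\mathrm{Id}-I_c^{-1}I_o$ at $\theta^*$, where $I_o\preceq I_c$ are the observed-data and complete-data Fisher information matrices [3]. The matrix $I_o$ is positive definite. Indeed, $\sum w_z\theta_z$ and $\sum w_z\theta_z^2$ are linear functions of $P_\theta$, and their Jacobian is nonsingular when $\theta_1\ne\theta_2$.

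The Jacobian of $\nu\mapsto q$ at $\nu^*$ has the same nonzero eigenvalues as that of the EM map. So the linearization of $q-\nu$ has spectrum in $[-1,0)$. Hence there is a positive definite quadratic form $\Phi$ in $\nu-\nu^*$ with $\nabla\Phi\cdot(q-\nu)<0$ on $\{0<\Phi\le H\}$. We take $H$ small enough that $\{\Phi\le H\}$ is interior and upright.

**Part (a).** By Stirling's formula, the posterior law of the state given a subsample of size $n$ is
$$\pi_n(\nu)\propto e^{-nI(\nu)+O(\log n)},\qquad I(\nu)=\min_\theta\sum_{x,z}\nu_{xz}\log\frac{\nu_{xz}}{w_zf_{\theta_z}(x)},$$
uniformly as $n\to\infty$. The function $I$ is continuous and nonnegative. Since $m\ge3$, the law $P$ determines $\mu$, $\sigma^2$ and $\kappa\sigma^3$. As $\kappa\ne0$, it determines $\theta^*$. So $\nu^*$ is the only zero of $I$ with $v=0$.

By compactness, we can choose $c_1$, then $H_0\le H/10$, then $\iota$, so that
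$$I\ge4c_1\ \text{ on }\{\Phi\ge H/2,\ |v|\le\iota\},\qquad I\le c_1\ \text{ on }\{\Phi\le5H_0\}.$$
For small $\iota$ and large $n$, every subsample with $|v|\le\iota$ admits a state $\nu$ with $\Phi(\nu)\le5H_0$. Each such state satisfies
$$\pi_n(\Phi>H/2)\le e^{-2c_1n}\,\pi_n(\nu).\tag{20}$$
Taking $n=N$ proves (a).

**Part (b).** We may assume that $K$ is large. The posterior probabilities of any two labellings of a size-$n$ subsample differ by a factor of at most $e^{Cn}$. So the Gibbs sampler has conductance at least $e^{-Cn}$. Its spectrum is nonnegative, and Cheeger's inequality [11] bounds its spectral gap below by half the squared conductance. It therefore reaches total variation error $\epsilon\le1/2$ within $e^{Cn}\log(1/\epsilon)$ updates. This also gives the exponential upper bound quoted in Section 3.3.

Let $n_1=\lfloor c'\log K\rfloor$, with $c'$ so small that $K/2$ updates at size $n_1$ reach error $1/K$. Choose $n_2=\lceil L'\log K\rceil$ as in the proof of Theorem 2. We work outside $\mathcal B_{n_1}$, which has probability at most $CK^{-c}$ because $\phi=0$. By (20) and Lemma 6(b), size $n_1$ ends with $\Phi\le4H_0$, except with probability $CK^{-c}$.

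Suppose that size $n-1$ ends with $\Phi\le4H_0$, where $n_1<n\le n_2$. After the growth step, the state $\nu$ has $\Phi\le5H_0$. The updates form a Markov chain on states that preserves $\pi_n$. So for every $t$, (20) gives
$$\mathbb P_\nu\big(\Phi(\nu_t)>H/2\big)\le\frac{\pi_n(\Phi>H/2)}{\pi_n(\nu)}\le e^{-2c_1n}.$$
Use this at $t=K-\lceil Ln\rceil$, and apply Lemma 6(b) to the remaining updates. Size $n$ then ends with $\Phi\le4H_0$, except with probability $Ce^{-cn}$. These errors sum to at most $CK^{-c}$. From size $n_2$ on, Lemma 6(a) keeps the state upright except with probability $C/K$. ∎

## C Proof of the example

**Proof of Corollary 4.** By (1) and the hypothesis, $0<\kappa<\sigma<1$. Hence
$$M_+>M_-\ge1+2\sigma^2\ge(1+\sigma^2/3)^2.$$
Taylor's theorem gives
$$\gamma\le\binom m3\frac{(M_+-M_-)^2}{2M_-}\le\binom m3\frac{2\kappa^2\sigma^6}{(1+\sigma^2/3)^2}.$$
The weight $s^2(\sigma^2-s^2)^2$ on $[0,\sigma]$ has mass $8\sigma^7/105$, and the mean of $s^2$ under it is $\sigma^2/3$. By Jensen's inequality,
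$$\int_0^\sigma s^2g^2\,ds\ge\frac{8\sigma^7}{105\,(1+\sigma^2/3)^2}.$$
Therefore
$$\frac\gamma\chi\le\frac{m-2}{m-1}\cdot\frac{35\kappa}{24\sigma}<1.$$

For $p=0.45$ we have $0<\kappa<0.202$, so $35\kappa/24<0.295$. With $\varrho=\theta_1^*/\theta_2^*\in[2,10]$,
$$\sigma=\sqrt{0.2475}\ \frac{\varrho-1}{0.45\varrho+0.55}\in[0.343,\ 0.887].$$
Since $0.887^2<9/11$, condition (1) holds as well. ∎
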